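\documentclass[11pt]{article}
\usepackage[margin=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[most]{tcolorbox}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtcolorbox{graybox}{colback=gray!6,colframe=gray!30,boxrule=0.5pt,arc=1mm}
\tcolorboxenvironment{theorem}{colback=gray!5,colframe=gray!25,boxrule=0.5pt,arc=1mm}

\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spn}{span}

\title{Sorting from Noisy Counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner searches for an unknown ranking of $n$ items by proposing complete
rankings, and an oracle responds with pairs that it claims are misordered.
Alon, Moran and Moran proved that each false response costs $\Theta(n)$
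queries, so only a fraction of order $1/n$ of the responses may be false when
the oracle chooses when to lie. They asked what happens when each response may
be false with probability $p$, and what happens when part of the order is
known in advance.

We show that the first problem has a phase transition at $p=n^{-1/2}$. For
$p\le n^{-1/2-\eps}$, the ranking can be found with $O(n\log^2 n)$ queries,
within a logarithmic factor of the noiseless complexity. For every $p$, at
least $\Omega(e^{p^2n/9})$ queries are necessary. We locate the largest noise
rate that allows polynomially many queries up to logarithmic factors. For the
second problem, we show that if the known order has width $w$ and $L$ linear
extensions, then the complexity with $k$ lies is $\log L+wk$ up to a factor
$w^{o(1)}$. The previous bounds were a factor $w$ apart.
\end{abstract}

\section{Introduction}

A music service shows a listener a list of songs, ordered by how much it
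expects her to like them. She finds a song that sits below one she likes less,
and drags it up. The service revises the list and shows it again. She decides
which mistake to correct, and she need not choose the same one twice. Now and
then her finger slips, and the correction is wrong. How often can this happen
before her preferences become impractical to learn?

Alon, Moran and Moran \cite{AMM} introduced this form of interaction, with the
following two ways of limiting false feedback.

\begin{graybox}
\textbf{Sorting from counterexamples.}
An oracle holds a target ranking $\sigma$ of $n$ items. In each round the
learner submits a ranking $\pi$. The oracle either confirms it, which is
allowed only if $\pi=\sigma$ and ends the interaction, or names a pair of
items that $\pi$ supposedly misorders. The answer is a \emph{lie} if $\pi$ and
$\sigma$ agree on that pair.
\begin{itemize}[leftmargin=18pt,itemsep=2pt,topsep=4pt]
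\item \emph{Bounded lies.} The oracle lies at most $k$ times in total.
\item \emph{Random noise.} In each round, given the history and the current
query, the oracle lies with probability at most $p\le 1/2$.
\end{itemize}
In all other respects the oracle is adversarial. Learners may be randomized,
and their cost is the worst-case expected number of queries.
\end{graybox}

The main theorem of \cite{AMM} is that the complexity with bounded lies is
$\Theta(n\log n+nk)$. It follows that random noise is harmless when $p\le c/n$
for a small constant $c$. The complexity under random noise at higher rates
was left open.

There are two natural guesses. In comparison sorting, a constant error
probability changes the complexity by only a constant factor \cite{FRPU}, and
one might expect the same here. However, our learner cannot check an answer by
repeating the query, because the oracle may then discuss a different pair.
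Alternatively, one might expect $1/n$ to be the limit. Consider the $n$
rotations of a cyclic order, which form a Condorcet cycle. Every query has a
counterexample that is truthful for all rotations but one. A learner who
scores candidates by the number of answers they contradict therefore sees a
signal of strength only $1/n$.

Both guesses are wrong.

\subsection{Our Results}

Let $Q(n,p)$ be the optimal number of queries under random noise. Logarithms
are natural, and a subscript $\eps$ indicates that a hidden constant depends
on $\eps$.

\begin{theorem}\label{thm:noise}
Let $n\ge2$ and $0<p\le 1/2$.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item For every $\eps>0$, if $p\le n^{-1/2-\eps}$ then
$Q(n,p)=O_\eps(n\log^2 n)$.
\item If $p\le 1/(1000\sqrt n\log n)$ then $Q(n,p)=O(n^{5/2}\log^2 n)$.
\item For all $n$ and $p$, we have $Q(n,p)\ge \frac16\,e^{p^2n/9}$.
\end{enumerate}
\end{theorem}

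Thus, at $p=n^{-\alpha}$ the complexity is nearly linear for every
$\alpha>1/2$, and exponential in a power of $n$ for every $\alpha<1/2$. The
largest rate that permits polynomially many queries lies between
$\Omega(1/(\sqrt n\log n))$ and $O(\sqrt{\log n/n})$. Taking the timing of the
lies away from the oracle raises the tolerable rate by a factor of about
$\sqrt n$, although the oracle still chooses the content of every answer.

The question in \cite{AMM} was posed for fixed $p$. Random guessing takes at
most $2\,n!$ queries, so part (iii) shows that the complexity in that case is
$e^{n^{1+o(1)}}$.

\paragraph{Partial information.}
The method behind part (i) also applies to a second question of \cite{AMM}.
Suppose the target is known to be a linear extension of a poset $P$ with $L$
linear extensions and width $w\ge2$. Let $Q(P,k)$ be the optimal number of
queries with at most $k$ lies. The bounds given in \cite[Section~6]{AMM} are
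\[
  \Omega(\log L+wk)\le Q(P,k)\le O(w\log L+wk),
\]
and that paper asks whether $L$ and $w$ determine the complexity or whether
further parameters of $P$ are needed. We show that the lower bound is nearly
tight for every poset.

\begin{theorem}\label{thm:poset}
For every $\eps>0$, every poset $P$ of width $w\ge2$ with $L$ linear
extensions, and every $k\ge0$,
\[
  Q(P,k)=O_\eps\bigl(w^{\eps}(\log L+wk)\bigr).
\]
The learner queries only linear extensions of $P$ and is not given $k$.
\end{theorem}

For example, take $w$ disjoint chains of $w$ items each, and $k=w$. The upper
bounds of \cite{AMM} give $w^{3+o(1)}$, whereas the truth is $w^{2+o(1)}$. In
general, no other parameter of $P$, including its size, affects the complexity
by more than a factor $w^{o(1)}$. The question in \cite{AMM} asks for a
characterization up to a constant factor, and we do not reach that precision.

\paragraph{Computational aspects.}
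All our bounds concern the number of queries. The learners are randomized and
are obtained from the minimax theorem. We do not know how to implement them in
polynomial time.

\paragraph{Organization of the paper.}
Section~\ref{sec:overview} explains the ideas, and Section~\ref{sec:related}
reviews earlier work. Section~\ref{sec:cuts} develops the tools shared by the
two theorems, which are proved in Sections~\ref{sec:noise}
and~\ref{sec:poset}. Section~\ref{sec:open} lists open questions.

\section{Proof Overview}\label{sec:overview}

We record an answer as an \emph{arc} $(i,j)$, the assertion that $i$ precedes
$j$. A ranking \emph{violates} this arc if it puts $j$ before $i$. The oracle
always returns an arc violated by the query, and it lies exactly when the
target violates that arc too. Every ranking violates some arc of every
directed cycle. Conversely, if a set of arcs is acyclic, the learner can
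prevent the oracle from returning any of them by querying a topological order.

\subsection{Upper Bounds}

\paragraph{Entropy as a benchmark.}
By the minimax theorem, we may assume that the target and the oracle are drawn
from a known distribution, so the learner has a posterior. Suppose it receives
an arc whose probability of being violated by the target was $\beta$. If lies
are much rarer than $\beta$, this probability must typically fall by half or
more. Such a fall consumes $\Omega(\beta)$ of entropy, which limits the number
of these rounds to $O(n\log n/\beta)$. We need to remove the factor $1/\beta$.

\paragraph{A single cut.}
Cut the target at some position, and let $y\in\{0,1\}^n$ indicate the items
after the cut. An arc $(i,j)$ crosses the cut \emph{backward} if $y_i>y_j$,
and it is then violated. Call the arc \emph{balanced} if a forward crossing is
at most twice as likely as a backward one. We show that the backward
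probability of a balanced arc can be halved only $O(n\log(1/\gamma))$ times in
expectation, counting all arcs together, as long as this probability is at
least $\gamma$.

Indeed, such a halving changes either $\E(y_i-y_j)^2$ or $\E(y_i-y_j)$ by an
amount comparable to the former. Both quantities are evaluations of forms on
an $n$-dimensional space, and determinants control how often this can happen.
Balanced arcs are plentiful, since a cycle crosses any cut equally often in
the two directions.

\paragraph{Choosing the cuts.}
One cut is not enough, since a cycle may lie entirely on one side of it. We
use many cuts and let each serve only a subset of the items. The cost is the
total size of these subsets. We group items that are likely to be close in the
target, and place a cut near the center of each group. The groups must change
as the posterior changes. However, posterior distances are nonnegative
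martingales, so two items that are close now stay close forever with constant
probability. This keeps the total size at $O(n\log n)$.

The outcome is a weight on every arc, such that every cycle has weight
$\Omega_\eps(n^{-\eps})$ and halving the probability behind a weight makes
constant progress. In a poset of width $w$, only cycles of length at most $2w$
matter, and each of them contains a heavy arc. This leads to
Theorem~\ref{thm:poset}.

\paragraph{Where the square root comes from.}
For Theorem~\ref{thm:noise} we must handle long cycles, all of whose arcs have
weight below $p$. Ignore factors $n^{\eps}$ for the moment. These cycles have
length at least $1/p$, so we can break all of them by removing arcs that touch
only about $pn$ items. The oracle must then return either a heavy arc or a
removed one.

Consider the distribution of its answers on the removed arcs. Any distribution
on the edges of a graph with $pn$ vertices has a subgraph in which every cut
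has probability at least $1/(pn)$. So whenever the target's cut splits this
subgraph, about a $1/(pn)$ share of the oracle's usual answers become lies. If
$1/(pn)\gg p$, the oracle cannot afford them. It has to answer differently on
these targets, and the learner notices. The condition is $p\ll n^{-1/2}$.

\subsection{The Lower Bound}

Take about $pn$ disjoint cycles of length about $8/p$, and let the target
rotate each of them independently. Every query violates an arc in each cycle,
and the oracle returns one of these arcs at random. This is legal unless the
query has found the true break in more than a $p$ fraction of the cycles,
which has probability $e^{-\Omega(p^2n)}$. Until then, the answers say nothing
about the target.

\section{Related Work}\label{sec:related}

\paragraph{Learning from counterexamples.}
The closest work is \cite{AMM}, which supplies the model, both questions, and
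the use of a Condorcet cycle in lower bounds. Its algorithm for arbitrary
rankings rests on Gr\"unbaum's inequality, which we do not use. The model is
an instance of Angluin's equivalence queries \cite{Angluin88}, and our lower
bound is a randomized relative of her approximate fingerprints
\cite{Angluin90}. Emamjomeh-Zadeh and Kempe \cite{EK} learn a ranking with
$O(n\log n)$ queries at a constant noise rate when the returned pair must be
adjacent in the query. Theorem~\ref{thm:noise}(iii) shows that some such
restriction is necessary. Randomized proper online learning, studied recently
by Chase and Mehalel \cite{CM}, differs from our setting in that the example
is chosen without seeing the learner's current random hypothesis.

\paragraph{Sorting with errors and with partial information.}
When the learner selects the comparisons, bounded lies and random errors are
classical topics \cite{RMKWS,FRPU}. Kahn and Saks \cite{KS} proved that
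$O(\log L)$ truthful comparisons complete a known poset, and their theorem
underlies the $\Omega(\log L)$ bound in \cite{AMM}.

\paragraph{Sources of the techniques.}
Passing to a Bayesian problem and measuring progress by information is a
standard method \cite{Yao,RVR,BDKP}. Determinant potentials are familiar from
cutting-plane methods \cite{Vaidya} and online regression
\cite[Chapter~11]{CBL}. Here one of them is run backward in time and combined
with an inequality of Burkholder \cite{Burkholder}. Lemma~\ref{lem:cover} is a
version of the sparse covers of Awerbuch and Peleg \cite{AP} for a metric that
evolves as a martingale. Lemma~\ref{lem:shells} adapts directed region growing
\cite{LR,Seymour}. The highly connected subgraph in Lemma~\ref{lem:round} is
the one used in cut sparsification \cite{BK}.

\section{Cuts and Posteriors}\label{sec:cuts}

Let $V$ be the set of $n$ items. A ranking is a bijection $\sigma:V\to[n]$,
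and it violates the arc $(i,j)$ if $\sigma(i)>\sigma(j)$. Cycles are directed
and have at least two vertices, all distinct.

\subsection{The Bayesian Setting}

We regard the target as part of the oracle.

\begin{lemma}\label{lem:minimax}
Fix $T$ and a family of oracles. Suppose that for every finitely supported
distribution on the family, some deterministic learner finishes within $T$
rounds with probability at least $1/2$. Then one randomized learner does so
against every oracle in the family.
\end{lemma}

\begin{proof}
There are finitely many deterministic learners with $T$ rounds. Associate with
each oracle the vector of their success probabilities. The convex hull of
these vectors avoids the open convex set of vectors with all coordinates below
$1/2$. A separating functional has nonnegative coefficients, and after
normalization it is the required distribution on learners.
\end{proof}

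Fix such a distribution on oracles and a horizon $T$. The target $\sigma$ is
now random. Let $\F_t$ be generated by the first $t$ answers, with nothing
further revealed after a confirmation. Write $\Pr_t$ and $\E_t$ for
conditioning on $\F_t$, and $\mu_t$ for the law of $\sigma$ under $\Pr_t$. The
learner can compute $\mu_t$ after round $t$. The rest of this section holds
for any random ranking and any filtration by finite algebras, and no bound
depends on $T$.

\begin{lemma}\label{lem:entropy}
Let $Z$ be a function of $\sigma$ taking at most $A$ values, and let
$\alpha>0$. Count the rounds $t$ in which some event $\mathcal E$ determined
by $Z$ satisfies $\Pr_{t-1}(\mathcal E)\ge\alpha$ and
$\Pr_t(\mathcal E)\le\frac12\Pr_{t-1}(\mathcal E)$. The expected count is at
most $8\log A/\alpha$.
\end{lemma}

\begin{proof}
For $q'\le q$, the relative entropy of a Bernoulli$(q')$ law with respect to a
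Bernoulli$(q)$ law is at least $(q-q')^2/(2q)$. In a counted round, the
relative entropy of the new law of $Z$ with respect to the old one is
therefore at least $\alpha/8$. By the chain rule, the expected sum of these
relative entropies over all rounds is at most the entropy of $Z$.
\end{proof}

\paragraph{Systems of cuts.}
Let $u$ be uniform in $[-1,1]$ and independent of everything else. A
\emph{cut} is a vector $y\in\{0,1\}^V$, given as a function of $(\sigma,u)$,
such that $y_i\le y_j$ whenever $\sigma(i)<\sigma(j)$. For an arc $e=(i,j)$
put
\[
  \beta_t(y,e):=\Pr\nolimits_t(y_i>y_j),\qquad
  \varphi_t(y,e):=\Pr\nolimits_t(y_i<y_j).
\]
The event $y_i>y_j$ implies that $\sigma$ violates $e$. We call $e$
\emph{balanced} for $y$ at time $t$ if $\varphi_t(y,e)\le2\beta_t(y,e)$.

A \emph{system} is a fixed finite family of cuts $y^z$, together with sets
$U^z_0\subseteq U^z_1\subseteq\dots\subseteq V$, where $U^z_t$ is computed
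from $\mu_0,\dots,\mu_t$. Its \emph{cost} is $\E\sum_z|U^z_T|$. The
\emph{weight} of an arc is
\[
  \omega_t(e):=\max\bigl\{\beta_t(y^z,e):
  \text{both ends of $e$ are in $U^z_t$, and $e$ is balanced for $y^z$ at time $t$}\bigr\},
\]
or zero if no $z$ qualifies. When the weight is positive, we fix a maximizing
$z$ and call $y^z$ \emph{the cut of $e$} at time $t$.

Round $t$ is a \emph{$\gamma$-drop} if some arc $e$ has
$\omega_{t-1}(e)\ge\gamma$, and its cut $y$ at time $t-1$ satisfies
$\beta_t(y,e)\le\frac12\beta_{t-1}(y,e)$.

\subsection{Counting the Drops}

We use Burkholder's weak-type inequality \cite[Theorem~3.1]{Burkholder}: for
every martingale $(f_s)$ and every $\lambda>0$,
\begin{equation}\label{eq:burkholder}
  \Pr\Bigl(\sum_s(f_s-f_{s-1})^2>\lambda^2\Bigr)\le\frac{3\sup_s\E|f_s|}{\lambda}.
\end{equation}

\begin{lemma}\label{lem:drops}
For every system and every $0<\gamma\le1/2$, the expected number of
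$\gamma$-drops is at most $O(\log(1/\gamma))$ times the cost of the system.
\end{lemma}

\begin{proof}
Fix one cut $y$, with sets $U_t$. It suffices to bound the expected number of
drops that use this cut by $O(\log(1/\gamma))\,\E|U_T|$.

For such a drop in round $t$, choose a witnessing arc $e=(i,j)$ by a fixed
rule, so that the choice is $\F_t$-measurable. Let $b\in\mathbb R^V$ have
entry $1$ at $i$, entry $-1$ at $j$, and zeros elsewhere. It is supported in
$U_{t-1}$. For any time $s$, write
\[
  x_s:=\E_s y,\qquad
  \rho_s:=b^\top\E_s[yy^\top]\,b=\beta_s+\varphi_s,\qquad
  \xi_s:=b^\top x_s=\beta_s-\varphi_s,
\]
where the arguments $(y,e)$ are omitted. Put $\beta:=\beta_{t-1}$,
$\Delta\rho:=\rho_t-\rho_{t-1}$ and $\Delta\xi:=\xi_t-\xi_{t-1}$. The
definition of a drop gives
\[
  \beta\ge\gamma,\qquad \rho_{t-1}\le3\beta,\qquad \Delta\rho+\Delta\xi\le-\beta .
\]
The drop is of the \emph{first kind} if $\Delta\rho\le-\beta/2$, and of the
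\emph{second kind} otherwise. In the second case
$-\Delta\xi\ge\beta+\Delta\rho\ge\max\{\beta/2,\ \rho_t-2\beta\}$. Hence
$\gamma\le2|\Delta\xi|$ and $\rho_t\le5|\Delta\xi|$, so
\begin{equation}\label{eq:second}
  \rho_t+\gamma\le7|\Delta\xi| .
\end{equation}

\emph{Drops of the first kind.}
Let $X_t:=I+\gamma^{-1}\E_t[yy^\top]$, and let $X_t[U]$ be its principal
submatrix on $U$. The potential $\log\det X_t[U_t]$ is nonnegative. Adding an
index to $U$ multiplies the determinant by at most the new diagonal entry,
which is at most $1+1/\gamma$.

Now keep the index set fixed. Put $A:=X_{t-1}[U_{t-1}]$ and
$A':=X_t[U_{t-1}]$, and let $\lambda_r$ be the eigenvalues of
$A^{-1/2}A'A^{-1/2}$. Since $\E_{t-1}A'=A$, we have
$\E_{t-1}\sum_r(\lambda_r-1)=0$, and therefore
\[
  \E_{t-1}[\log\det A'-\log\det A]=-\E_{t-1}\sum_r(\lambda_r-1-\log\lambda_r).
\]
Every term of the last sum is nonnegative. In a drop of the first kind,
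\[
  \min_r\lambda_r\le\frac{b^\top A'b}{b^\top Ab}
  =\frac{2\gamma+\rho_t}{2\gamma+\rho_{t-1}}
  \le1-\frac{\beta/2}{5\beta}=\frac9{10},
\]
so some term is at least $1/200$. Summing over $t$, the expected number of
these drops is at most $200\log(1+1/\gamma)\,\E|U_T|$.

\emph{Drops of the second kind.}
Let $v_s$ be the vector $x_s-x_{s-1}$ with the coordinates outside $U_{s-1}$
set to zero. Consider the matrices
\[
  G_t:=\gamma^2I+\sum_{s=t+1}^T v_sv_s^\top ,
\]
which depend on the future. Suppose round $t$ is a drop of the second kind,
and condition on $\F_t$. Then $(\xi_s)_{s\ge t}$ is a martingale with
increments $b^\top v_s$, and $\E_t|\xi_s|\le\E_t\rho_s=\rho_t$. By
\eqref{eq:burkholder}, with conditional probability at least $1/2$ we have
$\sum_{s>t}(b^\top v_s)^2\le36\rho_t^2$. (If $\rho_t=0$, this holds surely.)
In that event, \eqref{eq:second} gives
\[
  b^\top G_tb\le2\gamma^2+36\rho_t^2\le42^2\,(b^\top v_t)^2,
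\]
and by the Cauchy--Schwarz inequality,
\[
  \frac{\det G_{t-1}}{\det G_t}=1+v_t^\top G_t^{-1}v_t
  \ge1+\frac{(b^\top v_t)^2}{b^\top G_tb}\ge1+42^{-2}.
\]
This ratio is at least $1$ in every round. So the expected number of drops of
the second kind is at most a constant times $\E\log(\det G_0/\det G_T)$.

Let $q_j:=\sum_s v_s(j)^2$. By Hadamard's inequality,
\[
  \log\frac{\det G_0}{\det G_T}\le\sum_{j\in U_T}\log(1+q_j/\gamma^2).
\]
Given the history at the time when $j$ enters the sets $U_t$, the expectation
of $q_j$ is at most $1$, because $x_s(j)$ is a martingale in $[0,1]$. By
Jensen's inequality, the right side has expectation at most
$\log(1+\gamma^{-2})\,\E|U_T|$.
\end{proof}

\subsection{Choosing the Cuts}

We first show how to cover the small balls of a changing metric. Let $d$ be a
pseudometric on $V$ determined by $\sigma$. Let $d_t:=\E_t d$, and let
$B_t(j,r)$ be the closed $d_t$-ball of radius $r$ around $j$.

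\begin{lemma}\label{lem:cover}
Let $K\ge2$ and $H\ge0$ be integers, and let $\eta>0$. Suppose that every ball
$B_t(j,11^{H+1}\eta)$ always has fewer than $K^{H+1}$ items. Then there are
sets $U^c_t$ for $c\in V$, increasing in $t$ and computed from
$\mu_0,\dots,\mu_t$, such that
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item $\E\sum_c|U^c_T|\le4K(H+1)n$;
\item for all $t$ and $j$, some $c$ satisfies $B_t(j,\eta)\subseteq U^c_t$ and
$d_t(c,j)\le3\cdot11^H\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each level $h=0,\dots,H$, put $r_h:=11^h\eta$ and run the following
procedure separately. Initially there are no centers, no item is claimed, and
all sets $U^{c,h}$ are empty.

\begin{graybox}
\textbf{Updating level $h$ at time $t$.}
\begin{enumerate}[itemsep=2pt,topsep=4pt]
\item Release every claimed item whose distance from its owner exceeds $2r_h$.
\item While some ball $B_t(c,r_h)$ has at least $K^h$ items, all unclaimed,
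let $c$ claim them and become their owner. From then on $c$ is a center.
\item For every center $c$ with $|B_t(c,8r_h)|<K^{h+1}$, add $B_t(c,4r_h)$ to
$U^{c,h}$.
\end{enumerate}
\end{graybox}

Let $U^c_t$ be the union over $h$ of the sets $U^{c,h}$ after time $t$.

For (b), take the largest $h\le H$ with $|B_t(j,r_h)|\ge K^h$; the value $h=0$
qualifies. By maximality, or by the hypothesis if $h=H$, we have
$|B_t(j,11r_h)|<K^{h+1}$. After step~2 some item of $B_t(j,r_h)$ is claimed,
and its owner $c$ satisfies $d_t(c,j)\le3r_h$. Thus
$B_t(c,8r_h)\subseteq B_t(j,11r_h)$, so step~3 adds $B_t(c,4r_h)$, which
contains $B_t(j,\eta)$.

For (a), fix $h$. Each $d_t(i,j)$ is a nonnegative martingale. By the maximal
inequality, if it is at most $r$ now, then with conditional probability at
least $1/2$ it never exceeds $2r$ later. So each claim is released with
conditional probability at most $1/2$, and each item is claimed at most twice
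in expectation. The expected number of centers is therefore at most $2n/K^h$.

Call an item of $U^{c,h}$ \emph{permanent} if it stays within distance $8r_h$
of $c$ from the time it is added until time $T$. When an item is added, it is
permanent with conditional probability at least $1/2$. At the last time
anything is added to $U^{c,h}$, all its permanent items lie in a ball with
fewer than $K^{h+1}$ items. Hence the final sets satisfy
\[
  \E\sum_c|U^{c,h}|\le2K^{h+1}\cdot\frac{2n}{K^h}=4Kn. \qedhere
\]
\end{proof}

For a cycle $C$, let
$\spn(C):=\max_{i\in C}\sigma(i)-\min_{i\in C}\sigma(i)$.

\begin{lemma}\label{lem:system}
For every $\eps>0$ and $M\ge2$, there are a number $\theta\le1/2$ with
$\theta=\Omega_\eps(M^{-\eps})$ and a system with $O_\eps(n)$ cuts and cost
$O_\eps(n\log M)$ such that, at every time $t$, every cycle $C$ satisfies
\[
  \sum_{e\in C}\omega_t(e)\ge\theta
  \qquad\text{or}\qquad
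  \Pr\nolimits_t\bigl(\spn(C)\ge M\bigr)\ge\theta .
\]
\end{lemma}

\begin{proof}
\emph{Parameters.} Let $a:=\lceil3/\eps\rceil$ and $K:=11^{2a(a+1)}$. Let $H$
be the least positive integer for which
\[
  \lambda:=11^{H+2}\quad\text{and}\quad R:=\lambda^a
  \qquad\text{satisfy}\qquad R^a\ge M .
\]
Then $H=O(\log M)$ and $R\le11^{3a}M^{1/a}$. Put
$\theta:=R^{-3}/16=\Omega_\eps(M^{-\eps})$.

\emph{The system.} For each scale $s=1,\dots,a$, define
\[
  \Lambda_s:=(\lambda R)^s,\qquad
  \eta_s:=2\lambda^{-s},\qquad
  d^s(i,j):=\min\Bigl\{1,\frac{|\sigma(i)-\sigma(j)|}{\Lambda_s}\Bigr\}.
\]
We always have $\sum_i(1-d^s(i,j))\le2\Lambda_s$. So a $d^s_t$-ball of radius
$1/2$ has at most
\[
  4\Lambda_s\le4R^{a+1}=4\cdot11^{a(a+1)(H+2)}<K^{H+1}
\]
items. Since $11^{H+1}\eta_s\le2/11$, Lemma~\ref{lem:cover} applies to $d^s$
and $\eta_s$, and gives sets $U^{s,c}_t$. We pair them with the cuts
\[
  y^{s,c}_i:=\mathbf 1\bigl[\sigma(i)>\sigma(c)+2\Lambda_su\bigr].
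\]
This system has $an$ cuts and cost at most $4aK(H+1)n$.

\emph{Finding a cut that splits the cycle.} Fix $t$ and $C$, and let
$q_s:=\Pr_t(\spn(C)\ge R^s)$, so that $q_0=1$. If $q_a\ge\lambda^{-a}=1/R$,
the second alternative holds. Otherwise, let $s\ge1$ be the least index with
$q_s<\lambda^{-s}$. Then $q_{s-1}\ge\lambda^{1-s}$. Any two items $i,j$ of $C$
satisfy
\[
  d^s_t(i,j)\le q_s+R^s/\Lambda_s\le\eta_s .
\]
Fix $j\in C$. Lemma~\ref{lem:cover} gives $c$ with $C\subseteq U^{s,c}_t$ and
\[
  \Pr\nolimits_t\bigl(|\sigma(c)-\sigma(j)|\ge\Lambda_s\bigr)
  \le d^s_t(c,j)\le3\cdot11^H\eta_s\le\tfrac12\lambda^{1-s}.
\]
So with probability at least $\frac12\lambda^{1-s}$ we have both
$\spn(C)\ge R^{s-1}$ and $|\sigma(c)-\sigma(j)|<\Lambda_s$. In that case the
interval spanned by $\sigma(C)$ has a subinterval of length $R^{s-1}$ that
contains $\sigma(j)$, and this subinterval lies within distance $2\Lambda_s$
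of $\sigma(c)$. It follows that $y:=y^{s,c}$ is nonconstant on $C$ with
probability at least
\[
  \frac{\lambda^{1-s}}2\cdot\frac{R^{s-1}}{4\Lambda_s}
  =\frac{\lambda^{1-2s}}{8R}\ge2\theta .
\]

\emph{The weight of the cycle.} The cycle crosses $y$ equally often in the two
directions, so
\[
  \sum_{e\in C}\beta_t(y,e)=\sum_{e\in C}\varphi_t(y,e)\ge2\theta .
\]
An arc that is not balanced has $\beta_t<\varphi_t/2$, so such arcs contribute
at most half of the left side. The balanced arcs contribute at least $\theta$,
and each of them has $\omega_t(e)\ge\beta_t(y,e)$.
\end{proof}

\section{Random Noise}\label{sec:noise}

\subsection{The Upper Bounds}

\paragraph{Progress in one round.}
Work in the Bayesian setting with noise rate $p$. Fix the history before round
$t$ and the query in that round. Let $E$ be a set of arcs, and suppose that
each $e\in E$ is assigned a cut $y^{z(e)}$ with
$\beta(e):=\beta_{t-1}(y^{z(e)},e)>0$. Say that the round is \emph{wasted on
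$E$} if the answer is an arc $e\in E$ and $\beta_t(y^{z(e)},e)>\beta(e)/2$.

\begin{lemma}\label{lem:round}
Let $D_0$ be the conditional probability that the round is wasted on $E$.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item If $\beta(e)\ge\alpha$ for all $e\in E$, then $D_0\le2p/\alpha$.
\item Suppose every $e\in E$ is balanced for its cut at time $t-1$. Let $\nu$
be the number of distinct pairs $(z(e),i)$ with $e\in E$ and $i$ an end of
$e$. Then $D_0\le6p\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
All probabilities are conditioned on the fixed history. Let $D(e)$ be the
probability that the answer is $e$. Let $E_0\subseteq E$ be the set of
possible answers that waste the round, so $D_0=\sum_{e\in E_0}D(e)$. For
$e=(i,j)\in E_0$ and $y=y^{z(e)}$, the definition says
\begin{equation}\label{eq:wasted}
  \Pr(\text{the answer is }e\text{ and }y_i>y_j)\ge\tfrac12D(e)\beta(e).
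\end{equation}
The events on the left are disjoint, and each implies a lie. Summing over
$E_0$ proves (a).

For (b), assume $D_0>0$. Form an undirected multigraph on the $\nu$ pairs, in
which each $e=(i,j)\in E_0$ joins $(z(e),i)$ to $(z(e),j)$ and has capacity
$D(e)$. Put $\kappa:=D_0/\nu$. Let $A$ be a minimal set of at least two
vertices whose internal edges have total capacity at least $(|A|-1)\kappa$.
Such a set exists, since the whole vertex set qualifies. If $A$ is divided
into nonempty parts $A_1$ and $A_2$, then the capacity inside $A_r$ is at most
$(|A_r|-1)\kappa$. So the capacity between the parts is at least $\kappa$.

In particular $A$ is connected, and all its vertices have the same first
coordinate $z$. Regard $A$ as a set of items, put $y:=y^z$, and let
$\mathcal S$ be the event that $y$ is nonconstant on $A$. This event has
positive probability, because $A$ contains an edge $e$ and $\beta(e)>0$.

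Sum \eqref{eq:wasted} over the edges inside $A$. Each event on the left
implies both $\mathcal S$ and a lie. The event $\mathcal S$ is determined by
$(\sigma,u)$, and given $(\sigma,u)$ the oracle lies with probability at most
$p$. So the left sides sum to at most $p\Pr(\mathcal S)$. On the right,
balance gives $\beta(e)\ge\frac13\Pr(y_i\ne y_j)$. Hence
\[
  p\Pr(\mathcal S)\ \ge\ \frac16\,\E\sum_{e=(i,j)\text{ inside }A}D(e)\,\mathbf 1[y_i\ne y_j]
  \ \ge\ \frac\kappa6\Pr(\mathcal S).
\]
Thus $\kappa\le6p$.
\end{proof}

\paragraph{Choosing the query.}
The next lemma finds a ranking whose violated short arcs touch few items.

\begin{lemma}\label{lem:shells}
Let $\delta:V\times V\to[0,1]$ satisfy $\delta(i,i)=0$, the triangle
inequality $\delta(i,l)\le\delta(i,j)+\delta(j,l)$, and
$\delta(i,j)+\delta(j,i)\ge1$ for $i\ne j$. Give each item a mass $m(i)\ge1$,
let $W\ge2$ be the total mass, and let $0<\tau\le1/(14\log W)$.

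Then there are a ranking $\pi$ and a family of sets, called shells, whose
masses sum to at most $70\,\tau W\log W\log n$. Each shell has a center $c$
and is either outward or inward. Every arc $(i,j)$ that is violated by $\pi$
and has $\delta(i,j)\le\tau$ has both ends in some shell for which
\begin{equation}\label{eq:gap}
  \delta(c,j)-\delta(c,i)\ge\tau/n\quad\text{(if outward)},\qquad
  \delta(i,c)-\delta(j,c)\ge\tau/n\quad\text{(if inward)}.
\end{equation}
\end{lemma}

\begin{proof}
We order a set $A\subseteq V$ with $|A|\ge2$ recursively. Pick $c\in A$. The
sets $\{j\in A:\delta(c,j)<1/2\}$ and $\{j\in A:\delta(j,c)<1/2\}$ share only
$c$. So one of them has at most $\lfloor(|A|+1)/2\rfloor\le2|A|/3$ items.
Suppose it is the first.

Let $B(r):=\{j\in A:\delta(c,j)\le r\}$ and $J:=\lfloor1/(7\tau)\rfloor$. Then
$J\ge1/(14\tau)\ge\log W$ and $3\tau J<1/2$. The masses of the sets
$B(3\tau s)$ lie between $1$ and $W$. So for some $0\le s<J$, the outward
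shell $S:=B(3\tau(s+1))\setminus B(3\tau s)$ satisfies
\[
  m(S)\le(W^{1/J}-1)\,m(B(3\tau s))\le28\,\tau\log W\cdot m(B(3\tau s)).
\]
There are at most $n-1$ nonzero values $\delta(c,j)$. Hence we can choose
$r\in[3\tau s+\tau,\,3\tau s+2\tau]$ so that none of them lies in
$(r,r+\tau/n)$. Put $B:=B(r)$, place $A\setminus B$ before $B$, and order both
parts recursively.

An arc $(i,j)$ between the parts is violated only if $i\in B$ and $j\notin B$.
Then $\delta(c,i)\le r$ and $\delta(c,j)\ge r+\tau/n$, which gives
\eqref{eq:gap}. If also $\delta(i,j)\le\tau$, the triangle inequality puts
both $\delta(c,i)$ and $\delta(c,j)$ in $(r-\tau,r+\tau]$, so $i,j\in S$.

If the second set is the small one, use $\delta(j,c)$ in place of
$\delta(c,j)$, call the shell inward, and place $B$ first.

In both cases $m(S)\le28\,\tau\log W\cdot m(B)$ and $|B|\le2|A|/3$. An item
therefore belongs to $B$ in at most $\log n/\log(3/2)\le2.5\log n$ steps of
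the recursion, and the bound on the total mass follows.
\end{proof}

In the two proofs below we may assume that $n$ is large, since random guessing
handles bounded $n$. By Lemma~\ref{lem:minimax}, it suffices to finish within
the stated number of rounds with probability $1/2$ in the Bayesian setting.
Repeating the resulting learner until it succeeds at most doubles the bound.

\begin{proof}[Proof of Theorem~\ref{thm:noise}(i)]
Take the system of Lemma~\ref{lem:system} with $M=n$ and $\eps/2$ in place of
$\eps$. Spans are smaller than $n$, so every cycle always has weight at least
$\theta=\Omega_\eps(n^{-\eps/2})$. Put $\tau:=n^{-1/2}$ and
$\gamma:=\theta\tau/n$.

\begin{graybox}
\textbf{The query in round $t$.}
Give each arc $e$ the length $\omega_{t-1}(e)/\theta$. Let $\delta(i,j)$ be
the length of a shortest path from $i$ to $j$, truncated at $1$. Give item $i$
the mass $1+|\{z:i\in U^z_{t-1}\}|$. Query the ranking provided by
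Lemma~\ref{lem:shells}.
\end{graybox}

We have $\delta(i,j)+\delta(j,i)\ge1$ for $i\ne j$, since a closed walk
through $i$ and $j$ contains a cycle. The total mass $W_{t-1}$ is
$O_\eps(n^2)$, so the condition on $\tau$ holds for large $n$. The sequence
$W_t$ is nondecreasing. By the cost bound and Markov's inequality, there is a
number $W^*=O_\eps(n\log n)$ with $\Pr(W_T>W^*)\le1/4$.

Divide the arcs violated by the query into two sets. Those with
$\delta(e)>\tau$ have weight at least $\theta\tau$. The others lie in shells.
By \eqref{eq:gap} and the triangle inequality they have $\delta(e)\ge\tau/n$,
and hence weight at least $\gamma$. Assign to each violated arc its cut. For
the second set, the number $\nu$ in Lemma~\ref{lem:round}(b) is at most the
total mass of the shells.

Apply Lemma~\ref{lem:round}(a) to the first set and Lemma~\ref{lem:round}(b)
to the second. If $W_{t-1}\le W^*$, the round is wasted with conditional
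probability at most
\[
  \frac{2p}{\theta\tau}+420\,p\,\tau W^*\log W^*\log n
  =O_\eps\bigl(n^{-\eps/2}+n^{-\eps}\log^3n\bigr)\le\frac12 .
\]
A round that is not wasted either ends the interaction or is a $\gamma$-drop.
By Lemma~\ref{lem:drops}, the expected number of $\gamma$-drops is
$O_\eps(n\log^2n)$. Hence the expected number of rounds played with
$W_{t-1}\le W^*$ is at most some $T_0=O_\eps(n\log^2n)$, which does not depend
on $T$ or on the distribution of oracles. With $T=\lceil4T_0\rceil$, the
probability of not finishing is at most $\Pr(W_T>W^*)+T_0/T\le1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}(ii)]
In round $t$, apply Lemma~\ref{lem:shells} with unit masses,
$\tau:=1/(\sqrt n\log n)$, and
\[
  \delta(i,j):=\Pr\nolimits_{t-1}\bigl(\sigma(i)>\sigma(j)\bigr),
\]
and query the resulting ranking. We assign a cut to each arc $e=(i,j)$ that it
violates.

If $\delta(i,j)>\tau$, use $y_l:=\mathbf 1[\sigma(l)\ge\sigma(i)]$, which has
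$\beta_{t-1}(y,e)=\delta(i,j)>\tau$. Otherwise $e$ lies in a shell with center
$c$ that satisfies \eqref{eq:gap}. For an outward shell use
$y_l:=\mathbf 1[\sigma(l)\ge\sigma(c)]$, whose mean is $1-\delta(c,l)$. For an
inward shell use $y_l:=\mathbf 1[\sigma(l)>\sigma(c)]$, whose mean is
$\delta(l,c)$. In both cases
\[
  \beta_{t-1}(y,e)-\varphi_{t-1}(y,e)=\E_{t-1}[y_i-y_j]\ge\tau/n,
\]
so $e$ is balanced. Each shell uses one cut, so $\nu\le70\,\tau n\log^2n$. By
Lemma~\ref{lem:round}, the round is wasted with conditional probability at
most
\[
  \frac{2p}\tau+420\,p\,\tau n\log^2n=422\,p\sqrt n\log n\le\frac12 .
\]
In a round that is neither wasted nor final, an event determined by $\sigma$
loses at least half of its probability, which was at least $\tau/n$. By
Lemma~\ref{lem:entropy}, the expected number of rounds is
$O(n\log(n!)/\tau)=O(n^{5/2}\log^2n)$. Markov's inequality completes the
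proof.
\end{proof}

\subsection{The Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:noise}(iii)]
Let $\ell:=\lceil8/p\rceil\le9/p$ and $b:=\lfloor n/\ell\rfloor$. Then
$pb\ge p^2n/9-1$, so it suffices to prove $Q(n,p)\ge e^{pb}/2$. This is
trivial if $b=0$.

Fix disjoint cycles $C_1,\dots,C_b$ of length $\ell$. Choose an arc $R_a$ of
each $C_a$, independently and uniformly. The target orders the items of $C_a$
along the path $C_a-R_a$, and lists these blocks and the unused items in a
fixed order. Thus $R_a$ is the only arc of $C_a$ that the target violates.

For a query $\pi$, let $f_a(\pi)$ be the first arc of $C_a$, in a fixed
enumeration, that $\pi$ violates. Call $\pi$ \emph{revealing} if
$f_a(\pi)=R_a$ for more than $pb$ indices $a$. The target itself is revealing.
The oracle answers a revealing query truthfully. To any other query it returns
$f_a(\pi)$ for a uniformly random $a$, which is a lie with probability at most
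$p$. So this oracle is legal for every choice of the arcs $R_a$.

Put $s:=\lfloor pb\rfloor+1$. A fixed query is revealing with probability at
most
\[
  \binom bs\ell^{-s}\le\Bigl(\frac{eb}{s\ell}\Bigr)^s\le\Bigl(\frac e8\Bigr)^s\le e^{-pb}.
\]
Compare the interaction with one in which the oracle always returns $f_a(\pi)$
for a random $a$. There the queries are independent of the target, and the two
interactions can be coupled to agree up to the first revealing query. So the
learner finishes within $T$ rounds with probability at most $Te^{-pb}$. Its
expected number of queries is at least
$\sum_{T\ge0}\max\{0,1-Te^{-pb}\}\ge e^{pb}/2$. This is an average over
targets, so the bound holds for some fixed target.
\end{proof}

\section{Partial Information}\label{sec:poset}

We now prove Theorem~\ref{thm:poset}. Work in the Bayesian setting, where
$\sigma$ is a linear extension of $P$ and the oracle lies at most $k$ times.

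\paragraph{Removing the dependence on the number of items.}
Let $A$ be a longest chain of $P$. Put $V':=V\setminus A$ and $N:=|V'|$.
Grouping the items by height gives $|A|$ antichains, of sizes
$n_1,\dots,n_{|A|}$. Listing these antichains in order of height, each in an
arbitrary internal order, gives a linear extension. Hence
\begin{equation}\label{eq:N}
  L\ge\prod_r n_r!\ge2^{\sum_r(n_r-1)}=2^N .
\end{equation}
Let $\sigma':V'\to[N]$ be the ranking induced by $\sigma$. Apply
Lemma~\ref{lem:system} to $\sigma'$, with $M:=2w^4$ and $\eps/4$ in place of
$\eps$. We obtain $\theta=\Omega_\eps(w^{-\eps})$ and a system on $V'$ of cost
$O_\eps(N\log w)$.

To handle cycles of span at least $M$, define the coarse ranking
$Z(i):=\lceil\sigma'(i)/w^3\rceil$, which divides $V'$ into consecutive
blocks. By Dilworth's theorem, $V'$ can be partitioned into at most $w$
chains. The function $Z$ is determined by the number of items of each chain in
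each block other than the last. So the logarithm of its number of possible
values is at most
\begin{equation}\label{eq:Z}
  \frac N{w^3}\cdot w\log(w^3+1)\le\frac{3N}w .
\end{equation}

\paragraph{The learner.}
Put $\gamma:=\theta/(4w)$. In round $t$, call an arc $e=(i,j)$ \emph{useful}
if one of the following holds:
\begin{enumerate}[label=(U\arabic*),itemsep=2pt]
\item $e$ has an end in $A$, and
$\Pr_{t-1}(\sigma\text{ violates }e)\ge\theta/4$;
\item $i,j\in V'$ and $\Pr_{t-1}(Z(i)>Z(j))\ge\gamma$;
\item $i,j\in V'$ and $\omega_{t-1}(e)\ge\gamma$.
\end{enumerate}
Each condition bounds from below the probability of an event on which $\sigma$
violates $e$. In particular, an arc $(i,j)$ with $i<_Pj$ is never useful.

\begin{lemma}\label{lem:acyclic}
The arcs that are not useful form an acyclic digraph.
\end{lemma}

\begin{proof}
Suppose not, and let $C$ be a shortest cycle of such arcs. If $i<_Pj$ are both
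on $C$, then $j$ immediately follows $i$, since otherwise the arc $(i,j)$
would give a shorter cycle. So $C$ has at most two items from any chain, and
its length is at most $2w$.

If $C$ has two items of $A$, they are joined on $C$ by an arc that is never
violated. Thus at most two arcs of $C$ touching $A$ can be violated. Since
(U1) fails for them, the probability that any of them is violated is less than
$\theta/2$. Some arc of $C$ is always violated, so $C$ has an arc with both
ends in $V'$.

If $C$ meets $A$, replace its passage through $A$ by a single arc $e^*$. We
get a cycle $C'$ in $V'$. The arc $e^*$ is violated only if one of the
replaced arcs is. So its weight, and its probability of decreasing $Z$, are
both less than $\theta/2$. For each of the at most $2w$ other arcs of $C'$,
both quantities are less than $\gamma$. Therefore
\[
  \sum_{e\in C'}\omega_{t-1}(e)<\theta
  \qquad\text{and}\qquad
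  \Pr\nolimits_{t-1}\bigl(Z(i)>Z(j)\text{ for some }(i,j)\in C'\bigr)<\theta .
\]
By Lemma~\ref{lem:system}, the first inequality implies that $C'$ has span at
least $2w^4$ under $\sigma'$ with probability at least $\theta$. In that event
some arc $(i,j)$ of $C'$ has $\sigma'(i)-\sigma'(j)\ge w^3$, and so
$Z(i)>Z(j)$. This contradicts the second inequality.
\end{proof}

The learner queries a topological order of this digraph. The query is a linear
extension of $P$, and every counterexample to it is useful.

\paragraph{Counting the rounds.}
Suppose the answer in round $t$ is an arc $e_t$. Take the first of
(U1)--(U3) that it satisfies, and consider the event in that condition. For
(U3), this is the event that $e_t$ crosses its cut backward.

If this event keeps more than half of its probability, then
$\Pr_t(\sigma\text{ violates }e_t)\ge\gamma/2$. The sum of these posterior
probabilities, over all rounds that return an arc, has expectation equal to
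the expected number of lies. So the expected number of such rounds is at most
$2k/\gamma=8wk/\theta$.

In the remaining rounds the event loses at least half of its probability. For
(U1), Lemma~\ref{lem:entropy} applied to $\sigma$ bounds their expected number
by $32\log L/\theta$. For (U2), the same lemma and \eqref{eq:Z} give
$96N/\theta$. For (U3), the round is a $\gamma$-drop, and
Lemma~\ref{lem:drops} gives $O_\eps(N\log^2w)$. By \eqref{eq:N}, the expected
number of counterexamples is
\[
  O_\eps\bigl(w^\eps(\log L+wk)\bigr),
\]
uniformly in the horizon and in the distribution of oracles.

\paragraph{Completing the proof.}
Apply Markov's inequality and then Lemma~\ref{lem:minimax}, whose proof is
unchanged when learners are restricted to linear extensions of $P$. For each
$k$ we get a randomized learner that, against every oracle with at most $k$
lies, finishes with probability at least $1/2$ within
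$O_\eps(w^\eps(\log L+wk))$ rounds.

When $k$ is unknown, proceed in phases $r=0,1,2,\dots$. In phase $r$, run the
learner for $k_r:=2^r\lceil(\log L)/w\rceil$ twice. Since $N\ge w-1$,
\eqref{eq:N} gives $w=O(\log L)$, so the phase has length
$O_\eps(2^rw^\eps\log L)$. Once $k_r\ge k$, each phase fails with conditional
probability at most $1/4$. The expected total length is therefore
$O_\eps(w^\eps(\log L+wk))$. This proves Theorem~\ref{thm:poset}. \qed

\section{Open Questions and Future Directions}\label{sec:open}

\paragraph{Below the threshold.}
Is $Q(n,p)=O_\eps(n\log n)$ for $p\le n^{-1/2-\eps}$? Our extra logarithm is
the number of levels in Lemma~\ref{lem:cover}.

\paragraph{Above the threshold.}
Restarting the noiseless learner of \cite{AMM} until a run contains no lie
takes $O(n\log n)\,e^{O(pn\log n)}$ queries. Our lower bound has exponent
$p^2n$. For $n^{-1/2}\ll p\ll1$, the correct exponent is unknown.

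\paragraph{Constant factors for posets.}
Is $Q(P,k)=\Theta(\log L+wk)$ for every poset, and can a deterministic learner
attain this? The factor $w^\eps$ comes from Lemma~\ref{lem:system}, where we
must allow for great uncertainty about the span of a cycle.

\paragraph{Computational efficiency.}
Is there a polynomial-time learner for noise rate $n^{-\alpha}$, for some
$\alpha<1$? The proof of Lemma~\ref{lem:round} suggests that such a learner
should use the answers that the oracle avoids, as well as those it gives.

\end{document}
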